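\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}

\title{Local--global correlations of strongly driven dynamics\\
on disordered energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many Markov chains, the negative logarithm of a state's stationary probability is highly correlated with the logarithm of its exit rate. Calvert and Randall bounded the expectation of this correlation $\rho$ for reversible dynamics on Gaussian energy landscapes, and left open the case of forces that break detailed balance. We treat forces of any strength. For independent Gaussian wells, barriers, and forces on a connected $d$-regular graph with at least four vertices and spectral gap $\gamma$, we prove that
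$\E(\rho)\ge 1-C(\sigma_B^2+\sigma_F^2)/(\sigma_W^2\,\gamma\log d)$,
where $C$ is an absolute constant. The factors $1/\gamma$ and $1/\log d$ are separately optimal. For fixed variances, we also find the asymptotics of $1-\E(\rho)$ on a class of graphs of growing degree. On the $d$-dimensional hypercube it is asymptotic to $(e^{\sigma_B^2+\sigma_F^2}-1)/(2d\sigma_W^2)$. A further bound, with a worse dependence on the variances, allows the separable barriers of Calvert and Randall and contains their theorem with a smaller leading constant.
\end{abstract}

\section{Introduction}

A system in thermal equilibrium occupies each state with a probability determined by the energy of that state. Nonconservative forces destroy this simple rule. In a Markov chain model of a driven system, the relative probability of two states is a ratio of sums over spanning trees, and it can depend on every transition rate. It is therefore natural to ask when a quantity measured at a single state still predicts its occupation.

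\subsection{Arrhenius parameterization}

Let $G$ be a simple, connected graph with vertex set $[n]$ and edge set $E$. Following \cite{OGH20,CR25}, we consider the continuous-time Markov chain with rates
\begin{equation}\label{eq:rates}
Q_{ij}=\exp(W_i-B_{ij}+F_{ij}),\qquad i\sim j.
\end{equation}
The $W_i$ are wells, the $B_{ij}=B_{ji}$ are barriers, and the $F_{ij}=-F_{ji}$ are forces. If the forces vanish, the stationary distribution is $\pi_i\propto e^{-W_i}$. Otherwise $\pi$ generally depends on all three families of parameters.

\subsection{Local--global correlations in Markov chains}

Write $q_i=\sum_{j\sim i}Q_{ij}$ for the exit rate of $i$, and let $I$ be a uniformly random state. The local--global correlation is
\[
\rho=\Corr(-\log\pi_I,\log q_I).
\]
Calvert and Randall \cite{CR24} used it to formalize the principle of low rattling \cite{CBV21}. In \cite[Theorem 1]{CR25}, they proved that
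\begin{equation}\label{eq:CR}
\E(\rho)\ge 1-8\big(1+O(n^{-1/2})\big)(\sigma_B/\sigma_W)^2
\end{equation}
for separable Gaussian landscapes on regular graphs, in the absence of forces. Their simulations, including ones on the hypercube, indicate that high correlation survives strong forcing. They singled out a bound with forces as a particularly desirable extension.

Results without detailed balance are available for dense graphs. Bordenave, Caputo, and Chafa\"i \cite{BCC14} and Calvert, den Hollander, and Randall \cite{CdHR25} approximated $\pi$ for i.i.d.\ weights on the complete digraph. The closest result to ours is that of Calvert \cite{Cal26}, who allows the two weights of an edge to be dependent. He approximates $\pi$ uniformly over states and deduces that $\rho\to1$. His model includes \eqref{eq:rates} on the complete graph and is not restricted to Gaussian disorder. However, it has degrees of order $n$, and the law of the weights is fixed as $n$ grows. Stationary distributions of sparse chains have also been studied when the directed graph is itself random \cite{CF12,BCS19}. Here the graph is prescribed and may have bounded degree, and our main bound is uniform in the strength of the disorder.

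\section{Main results}

Throughout, $G$ is connected and $d$-regular with $n\ge4$ vertices, so $d\ge2$. Its Laplacian $L$ is $d$ times the identity minus the adjacency matrix. The spectral gap $\gamma\in(0,2]$ is the smallest positive eigenvalue of $L/d$. We use $\Var$ and $\Cov$ for averages over $I$ in a fixed landscape, and $\E$ and $\V$ for the mean and variance over landscapes. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{definition}
Let $\sigma_W>0$ and $\sigma_B,\sigma_F\ge0$, with $\sigma^2:=\sigma_B^2+\sigma_F^2>0$. A \emph{driven landscape} consists of i.i.d.\ $\mathcal N(0,\sigma_W^2)$ wells, barriers with $\mathcal N(0,\sigma_B^2)$ marginals, and i.i.d.\ $\mathcal N(0,\sigma_F^2)$ forces $(F_{ij})_{i<j,\,i\sim j}$ that are independent of the wells and barriers.

It is \emph{independent} if the barriers are i.i.d.\ and independent of the wells. As in \cite{CR25}, it is \emph{separable} if there are $f:\R\to\R$ and $\tau\ge0$ such that, for each $i$, the variables $(B_{ij}-f(W_i))_{j\sim i}$ are i.i.d.\ $\mathcal N(0,\tau^2)$ and independent of $W_i$.
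\end{definition}

The correlation is a.s.\ well defined in an independent landscape (see Section~\ref{sec:reduction}). It is also a.s.\ well defined whenever $\sigma_F>0$. Indeed, $q_i-q_j$ and $\sum_{k\sim i}(Q_{ik}-Q_{ki})$ are strictly increasing in $F_{ij}$, so a.s.\ neither $q$ nor $\pi$ is constant.

Our first result shows that, on an expander, a bound of the form \eqref{eq:CR} holds with $\sigma_B^2+\sigma_F^2$ in place of $\sigma_B^2$, and that its coefficient decreases with the degree.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every independent driven landscape on $G$ satisfies
\[
\E(\rho)\ge 1-\frac{C}{\gamma\log d}\cdot\frac{\sigma_B^2+\sigma_F^2}{\sigma_W^2}.
\]
\end{theorem}

The bound is unchanged when the whole landscape is multiplied by an inverse temperature, which may depend on $n$. In particular, $\E(\rho)\to1$ uniformly in temperature on expanders of growing degree, as long as $\sigma/\sigma_W$ stays bounded. The gain from the degree, anticipated in \cite[Remark 4.1]{CR25}, is of the best possible order. The spectral gap does not appear in \eqref{eq:CR}, but forces make it necessary.

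\begin{proposition}\label{prop:optimal}
Let $K(G)$ be the supremum of $\sigma_W^2(1-\E\rho)/\sigma^2$ over independent driven landscapes on $G$.
\begin{enumerate}
\item[(a)] Every $G$ satisfies $K(G)\ge c/\log d$.
\item[(b)] There are $5$-regular graphs with $\gamma\to0$ and $K(G)\ge c/\gamma$.
\end{enumerate}
\end{proposition}

The hypercube has $\gamma=2/d$, so Theorem~\ref{thm:main} deteriorates with its dimension. For fixed variances, our second result gives the exact asymptotics on a class that includes it. Let $\Gamma$ be the pseudoinverse of $L$, and put $\kappa=(d/n)\tr\Gamma$.

\begin{theorem}\label{thm:sharp}
Fix $\sigma_W,\sigma_B,\sigma_F$, and $\varepsilon>0$. Consider independent driven landscapes on a sequence of graphs with
\[
d\to\infty,\qquad \max_i\Gamma_{ii}=O(1/d),\qquad \gamma\ge d^{-2+\varepsilon}.
\]
Then
\[
\E(\rho)=1-\frac{e^{\sigma^2}-1+4(\kappa-1)e^{\sigma_B^2}\sinh(\sigma_F^2)+o(1)}{2d\sigma_W^2}.
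\]
\end{theorem}

Expanders of growing degree satisfy the hypotheses because $\Gamma_{ii}\le1/(d\gamma)$. On the hypercube, $d\Gamma_{ii}=\kappa=2^{-d}\sum_{k=1}^d\binom dk\frac{d}{2k}\to1$, and so
\[
1-\E(\rho)\sim\frac{e^{\sigma_B^2+\sigma_F^2}-1}{2d\sigma_W^2}.
\]
We do not obtain a bound for the hypercube that is uniform in both dimension and temperature.

The third result allows the barriers to depend on the wells. When forces are present, it is no longer uniform in temperature.

\begin{theorem}\label{thm:sep}
If $n\ge6$, every separable driven landscape for which $\rho$ is a.s.\ well defined satisfies
\[
\E(\rho)\ge1-(2+Cn^{-1/2})\frac{(\sigma+\delta)^2}{\sigma_W^2},
\qquad\text{where}\quad
\delta=Ce^{3\sigma^2}\Big(\frac{\sigma_F}{\gamma\sqrt d}\Big)^{1/2}.
\]
\end{theorem}

For $\sigma_F=0$, this is \eqref{eq:CR} under the same hypotheses, with $2$ in place of $8$.

\subsection{Application to spin-glass dynamics}

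Adding forces to the Bouchaud trap model gives the rates
\begin{equation}\label{eq:trap}
Q_{ij}=\exp\big(\lambda W_i-(1-\lambda)W_j+F_{ij}\big).
\end{equation}
Without forces, \cite[Theorem 2]{CR25} shows that the correlation is high when $\lambda$ is close to $1$. On well-connected graphs, any positive $\lambda$ suffices, even with forces.

\begin{corollary}
Fix $\lambda\in(0,1]$ and $\sigma_W,\sigma_F,\varepsilon>0$. If $d\to\infty$ and $\gamma\ge d^{-1+\varepsilon}$, then the dynamics \eqref{eq:trap} satisfies $\E(\rho)\to1$.
\end{corollary}

\begin{proof}
The rates come from a driven landscape with $B_{ij}=(1-\lambda)(W_i+W_j)$. By \eqref{eq:decomp} below, $\rho=\Corr(W_I-\phi_I,\lambda W_I+A'_I)$, where $A'_i=\log\sum_{j\sim i}e^{F_{ij}-(1-\lambda)W_j}$. Lemma~\ref{lem:lse} gives $\E(\Var A'_I)\to0$. Proposition~\ref{prop:weak} and \eqref{eq:poincare} give $\E(\Var\phi_I)=O(d^{-p/(p+2)}/\gamma)$, which tends to zero for a large fixed $p$. Since $\Var W_I\to\sigma_W^2$ in probability, $\rho\to1$ in probability and hence in mean.
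\end{proof}

\subsubsection*{Organization}

Section~\ref{sec:reduction} removes the wells from the problem. Section~\ref{sec:gradient} contains the main step, a bound on the gradient of the log stationary measure that holds on every regular graph. Section~\ref{sec:combine} proves Theorems~\ref{thm:main} and~\ref{thm:sep}, Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}, and Section~\ref{sec:optimal} proves Proposition~\ref{prop:optimal}.

\section{Relating the correlation to a single variance}\label{sec:reduction}

Put $\xi_{ij}=-B_{ij}+F_{ij}$ and $\lse(x)=\log\sum_je^{x_j}$. Let $(e^{\phi_i})$ be a stationary measure for the rates $e^{\xi_{ij}}$, and define
\[
A_i=\lse\big((\xi_{ij})_{j\sim i}\big),\qquad h_i=\phi_i+A_i.
\]
Stationarity reads
\begin{equation}\label{eq:balance}
\lse\big((\xi_{ji}+\phi_j-\phi_i)_{j\sim i}\big)=A_i,\qquad i\in[n].
\end{equation}
Multiplying the rates out of $i$ by $e^{W_i}$ divides its stationary weight by the same factor. Hence
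\begin{equation}\label{eq:decomp}
-\log\pi_i=W_i-\phi_i+\text{const},\qquad\log q_i=W_i+A_i.
\end{equation}
The measure $e^h$ is stationary for the jump chain, whose role in determining $\rho$ was identified in \cite{CR24}.

\begin{proposition}\label{prop:reduction}
In an independent driven landscape,
\[
1-\E(\rho)\le\frac{n}{2(n-3)}\cdot\frac{\E(\Var h_I)}{\sigma_W^2}.
\]
Moreover, if $G,\sigma_B,\sigma_F$ are fixed, then
$\liminf_{\sigma_W\to\infty}\sigma_W^2(1-\E\rho)\ge\frac12\E(\Var h_I)$.
\end{proposition}

\begin{proof}
Center all vectors, so that they lie in the $(n-1)$-dimensional space orthogonal to the constants, and write $|\cdot|$ for the Euclidean norm. Condition on $\xi$. Then $W=\sigma_Wg$ for a standard Gaussian vector $g$ in this space, so $x=W-\phi$ and $y=W+A$ are a.s.\ nonzero. Since $y-x=h$ and $\rho$ is the cosine of the angle between $x$ and $y$,
\begin{equation}\label{eq:cosine}
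2|x||y|(1-\rho)=|h|^2-(|y|-|x|)^2.
\end{equation}
Both $|x|^2/\sigma_W^2$ and $|y|^2/\sigma_W^2$ are noncentral chi-squared variables. They stochastically dominate $\chi^2_{n-1}$, whose reciprocal has mean $1/(n-3)$. By Cauchy--Schwarz, the conditional mean of $1/(|x||y|)$ is at most $1/((n-3)\sigma_W^2)$. As $|h|^2=n\Var h_I$, the first claim follows.

As $\sigma_W\to\infty$, \eqref{eq:cosine} shows that $\sigma_W^2(1-\rho)$ tends to $(|h|^2-\langle h,g/|g|\rangle^2)/(2|g|^2)$. The length and direction of $g$ are independent, so this limit has conditional mean
\[
\frac{(n-2)|h|^2}{2(n-1)(n-3)}\ge\frac{|h|^2}{2n}.
\]
Fatou's lemma gives the second claim.
\end{proof}

\section{Bounding the gradient of the log stationary measure}\label{sec:gradient}

Orient each edge, and put $(\nabla f)_e=f_j-f_i$ for $e=(i,j)$. Then $L=\nabla^\top\nabla$, and $\Pi=\nabla\Gamma\nabla^\top$ is the orthogonal projection of $\R^E$ onto the gradients. It has rank $n-1$. For $x\in\R^E$, we use the normalized norms $\|x\|_p^p=|E|^{-1}\sum_e|x_e|^p$. The definition of $\gamma$ gives
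\begin{equation}\label{eq:poincare}
\Var f_I\le\|\nabla f\|_2^2/(2\gamma).
\end{equation}
We bound $\|\nabla\phi\|_2$ by two methods, according to the size of $\sigma^2/\log d$.

\subsection{Moderate disorder}

The first lemma is deterministic. It tests the stationarity equation against the reciprocal of its solution, a device familiar from Moser's logarithmic estimate for elliptic equations \cite{Mos61}.

\begin{lemma}\label{lem:energy}
Let $(X_{ij})_{i\sim j}$ be positive rates with stationary measure $e^\eta$. For $e=(i,j)$, put $\omega_e=\min(X_{ij},X_{ji})$ and $\theta_e=X_{ij}-X_{ji}$. For every $p\ge1$,
\[
\|\nabla\eta\|_2^{1+2/p}\le12\,\|1/\omega\|_p\,\|\Pi\theta\|_2.
\]
\end{lemma}

\begin{proof}
Stationarity at $j$ gives $\sum_{i\sim j}X_{ij}e^{\eta_i-\eta_j}=\sum_{i\sim j}X_{ji}$. Sum over $j$, and write $\psi(t)=e^t-1-t\ge0$ and $x=\nabla\eta$. With the first two sums running over ordered pairs of neighbors, we get
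\[
\sum X_{ij}\psi(\eta_i-\eta_j)=\sum X_{ij}(\eta_j-\eta_i)
=\sum_e\theta_ex_e=\sum_e(\Pi\theta)_ex_e.
\]
Since $\psi(t)+\psi(-t)\ge t^2+t^4/12\ge|t|^{2+2/p}/12$, it follows that
\[
|E|^{-1}\sum_e\omega_e|x_e|^{2+2/p}\le12\|\Pi\theta\|_2\|x\|_2.
\]
By H\"older's inequality with exponents $(p+1)/p$ and $p+1$, the left side is at least $\|x\|_2^{2+2/p}/\|1/\omega\|_p$.
\end{proof}

Gradients account for at most a fraction $2/d$ of the dimensions of $\R^E$. Random signs therefore make $\Pi\theta$ small.

\begin{proposition}\label{prop:weak}
For every driven landscape and every $p\ge2$,
\[
\E\|\nabla\phi\|_2^{2+4/p}\le C\sigma_F^2e^{(2p+8)\sigma^2}/d.
\]
\end{proposition}

\begin{proof}
For the rates $e^{\xi_{ij}}$, we have $\omega_e=e^{-B_e-|F_e|}$ and $\theta_e=2e^{-B_e}\sinh F_e$. Condition on the barriers and on the $|F_e|$. This fixes $\omega$ and leaves the signs of the $\theta_e$ independent and uniform. The conditional mean of $\|\Pi\theta\|_2^2$ is thus $|E|^{-1}\sum_e\Pi_{ee}\theta_e^2$. As $\tr\Pi/|E|\le2/d$, Lemma~\ref{lem:energy} and Cauchy--Schwarz give
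\[
\E\|\nabla\phi\|_2^{2+4/p}\le\frac{288}{d}\big(\E\theta_e^4\big)^{1/2}\big(\E\|1/\omega\|_p^4\big)^{1/2}.
\]
The inequality $|\sinh t|\le|t|e^{|t|}$ and Cauchy--Schwarz imply $\E\theta_e^4\le C\sigma_F^4e^{16\sigma^2}$. Jensen's inequality implies
\[
\E\|1/\omega\|_p^4\le(\E\omega_e^{-2p})^{2/p}\le(2e^{2p^2\sigma^2})^{2/p}\le2e^{4p\sigma^2}.\qedhere
\]
\end{proof}

\subsection{The lower tail of a shifted log-sum-exp}

For large $\sigma$, a few edges dominate each exit rate and Proposition~\ref{prop:weak} is of little use. We show instead that no function with a large gradient is likely to satisfy \eqref{eq:balance}. We start with a standard superconcentration estimate (see \cite{Cha14}).

\begin{lemma}\label{lem:lse}
If $\zeta_1,\dots,\zeta_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, then $\V(\lse(\zeta))\le C\sigma^2/(1+\log k)$.
\end{lemma}

\begin{proof}
Talagrand's inequality \cite{Tal94}, in its Gaussian form \cite[Chapter 5]{Cha14}, states that a smooth Lipschitz function $f$ of a standard Gaussian vector satisfies
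\[
\V(f)\le C\sum_j\frac{\|\partial_jf\|_{L^2}^2}{1+\log(\|\partial_jf\|_{L^2}/\|\partial_jf\|_{L^1})}.
\]
Here $\partial_jf=\sigma P_j$, where $P_j=e^{\zeta_j}/\sum_le^{\zeta_l}$. We have $\E P_j=1/k$ and $t:=k\,\E P_j^2\in[1/k,1]$. The resulting bound $C\sigma^2t/(1+\frac12\log(kt))$ increases with $t$ on this interval.
\end{proof}

For the rest of this section, we assume that
\begin{equation}\label{eq:strong}
s^2:=\sigma^2/\log d\ge1/26.
\end{equation}
We write $a_k=\E\lse(\zeta_1,\dots,\zeta_k)$, which increases with $k$.

\begin{lemma}\label{lem:tail}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\zeta$ have $d$ i.i.d.\ $\mathcal N(0,\sigma^2)$ entries, let $g\in\R^d$, and put $m=(d^{-1}\sum_j(g_j)_+^2)^{1/2}$. If \eqref{eq:strong} holds and $m\ge C_0s$, then
\[
\P\big(\lse(\zeta+g)\le a_d+m/4\big)\le e^{-c_0m^2/s^2}.
\]
\end{lemma}

\begin{proof}
Let $N(t)$ be the number of $j$ with $g_j\ge t$. Some $t\ge m/2$ satisfies $N(t)\ge d\,(m/(2t))^3$, since otherwise
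\[
m^2=\int_0^\infty\frac{2tN(t)}{d}\,dt\le\frac{m^2}4+\int_{m/2}^\infty\frac{m^3}{4t^2}\,dt=\frac{3m^2}4.
\]
Fix such a $t$. Put $S=\{j:g_j\ge t\}$ and $x=t/s\ge m/(2s)\ge C_0/2$. We take $C_0$ to be large, so that $x$ is large and $|S|\ge d/x^3$. The event in the lemma implies that
\begin{equation}\label{eq:event}
\lse\big((\zeta_j)_{j\in S}\big)\le a_d-t/2.
\end{equation}

Suppose first that $x^{10}\le d$, and let $k=\lfloor d/x^5\rfloor\ge d/(2x^5)\ge\sqrt d/2$. For every $l\ge k$, Lemma~\ref{lem:lse} bounds the variance of the log-sum-exp of $l$ entries by $Cs^2$. Splitting $2l$ entries into halves and using $\lse(y,y')\le\max(y,y')+\log2$, we find that
\[
a_{2l}\le a_l+Cs+\log2\le a_l+C's,
\]
where the last step uses \eqref{eq:strong}. After $\lceil\log_2(2x^5)\rceil$ doublings, this gives $a_d-a_k\le Cs\log x\le t/4$. The set $S$ contains $\lfloor x^2\rfloor$ disjoint blocks of size $k$. On the event \eqref{eq:event}, the log-sum-exp of every block is at most $a_k-t/4$. By Chebyshev's inequality, this has probability at most $C/x^2\le1/2$ for each block. The blocks are independent, so \eqref{eq:event} has probability at most $2^{-\lfloor x^2\rfloor}\le e^{-cm^2/s^2}$.

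Suppose now that $x^{10}>d$. Then
\[
a_d\le\log d+\sigma\sqrt{2\log d}\le Cs\log x\le t/4.
\]
Thus \eqref{eq:event} forces $\zeta_j\le-t/4$ for all $j\in S$, which has probability at most $\exp(-|S|t^2/(32\sigma^2))$. Since $|S|\ge1$,
\[
|S|t^2\ge|S|^{2/3}t^2\ge d^{2/3}m^2/4\ge(m^2\log d)/4.
\]
The probability is therefore at most $e^{-m^2/(128s^2)}$.
\end{proof}

\subsection{Strong disorder}

We will sum the preceding estimate over a lattice of candidates for $\phi$. The next lemma controls the cost of doing so.

\begin{lemma}\label{lem:count}
For every $\beta>0$, there is $C_\beta$, depending only on $\beta$, such that
\[
\sum_{z\in\Z^n:\,z_1=0}\exp(-\beta z^\top Lz/d)\le C_\beta^n.
\]
\end{lemma}

\begin{proof}
If $y\in z+\{0\}\times[0,1)^{n-1}$, then $y^\top Ly\le2z^\top Lz+nd$. By the matrix-tree theorem, the sum is at most
\[
e^{\beta n/2}\int_{\{y_1=0\}}e^{-\beta y^\top Ly/(2d)}\,dy
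=e^{\beta n/2}(2\pi d/\beta)^{(n-1)/2}\,T(G)^{-1/2},
\]
where $T(G)$ counts the spanning trees of $G$. Alon \cite{Alo90} proved that every connected, simple $d$-regular graph has $T(G)^{1/n}\ge(1-\epsilon_d)d$, where $\epsilon_d\to0$ as $d\to\infty$. Together with $T(G)\ge1$ for bounded $d$, this gives $T(G)\ge(cd)^n$ for all $d$.
\end{proof}

\begin{proposition}\label{prop:strong}
An independent driven landscape that satisfies \eqref{eq:strong} has $\E\|\nabla\phi\|_2^2\le Cs^2$.
\end{proposition}

\begin{proof}
For $f\in\R^n$, define
\[
m_i(f)^2=\frac1d\sum_{j\sim i}(f_j-f_i)_+^2,\qquad
H_i(f)=\Big(\lse\big((\xi_{ji}+f_j-f_i)_{j\sim i}\big)-a_d\Big)_+.
\]
Put $M(f)=\sum_im_i(f)^2=f^\top Lf/d=\frac n2\|\nabla f\|_2^2$. For deterministic $f$,
\begin{equation}\label{eq:mgf}
\E\exp\big(c_0(m_i(f)^2-16H_i(f)^2)/s^2\big)\le\max(2,e^{c_0C_0^2}).
\end{equation}
This is immediate if $m_i(f)<C_0s$. Otherwise, split the expectation according to whether $H_i(f)>m_i(f)/4$ and apply Lemma~\ref{lem:tail}.

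We use the following case of Finner's inequality \cite{Fin92}. If $U_i\ge0$ are functions of a family of independent random elements, each of which enters at most two of the $U_i$, then $\E\prod_iU_i\le\prod_i(\E U_i^2)^{1/2}$. The pair $(B_e,F_e)$ enters $H_i(f)$ only if $i$ is an endpoint of $e$. Hence \eqref{eq:mgf} gives
\[
\E\exp\Big(\frac{c_0}{2s^2}\Big(M(f)-16\sum_iH_i(f)^2\Big)\Big)\le C^n.
\]
Set $\beta=c_0/4$ and
\[
D=\sup\Big\{M(f)-32\sum_iH_i(f)^2:\ f\in s\Z^n,\ f_1=0\Big\}.
\]
Bounding a supremum of exponentials by their sum and using Lemma~\ref{lem:count}, we obtain
\[
\E e^{\beta D/s^2}\le C^n\sum_{z\in\Z^n:\,z_1=0}e^{-\beta M(z)}\le(CC_\beta)^n.
\]
By Jensen's inequality, $\E D\le Cns^2$.

Now take the random lattice point $f_i=s\lfloor(\phi_i-\phi_1)/s\rfloor$. Its increments differ from those of $\phi$ by at most $s$. Therefore $M(\phi)\le2M(f)+ns^2$ and, by \eqref{eq:balance},
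\[
H_i(f)\le H_i(\phi)+s=(A_i-a_d)_++s.
\]
It follows that
\[
M(\phi)\le2D+64\sum_i\big((A_i-a_d)_++s\big)^2+ns^2.
\]
By Lemma~\ref{lem:lse}, the right side has mean at most $Cns^2$.
\end{proof}

\section{Combining the propositions}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that, for every $\sigma$,
\begin{equation}\label{eq:gradient}
\E\|\nabla\phi\|_2^2\le C\sigma^2/\log d.
\end{equation}
By Proposition~\ref{prop:strong}, we may assume that $\sigma^2<(\log d)/26$. Apply Proposition~\ref{prop:weak} with $p=2+1/\sigma$. Then $(2p+8)\sigma^2\le13\sigma^2+1\le\frac12\log d+1$, so Jensen's inequality gives
\[
\E\|\nabla\phi\|_2^2\le(C\sigma^2d^{-1/2})^{p/(p+2)}\le C\sigma^2d^{-1/4}\sigma^{-4/(p+2)}.
\]
The last factor is at most $\max(1,\sigma^{-4\sigma})\le e^{4/e}$. This proves \eqref{eq:gradient}.

Since $\Var A_I\le n^{-1}\sum_i(A_i-\E A_1)^2$, Lemma~\ref{lem:lse} gives $\E(\Var A_I)\le C\sigma^2/\log d$. By \eqref{eq:poincare}, \eqref{eq:gradient}, and $\gamma\le2$,
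\[
\E(\Var h_I)\le2\,\E(\Var\phi_I)+2\,\E(\Var A_I)\le\frac{C\sigma^2}{\gamma\log d}.
\]
Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Nonzero vectors satisfy $\big|y/|y|-w/|w|\big|\le2|y-w|/|w|$. Apply this to compare each of the centered vectors $W-\phi$ and $W+A$ with the centered vector $W$. Since $2(1-\rho)$ is the squared distance between their directions,
\[
1-\rho\le2S^2U,\qquad S=\sqrt{\Var A_I}+\sqrt{\Var\phi_I},\quad U=1/\Var W_I.
\]
The variable $n/(\sigma_W^2U)$ is $\chi^2_{n-1}$. As in \cite[Lemma 4.1]{CR25}, it follows that $\E U=n/((n-3)\sigma_W^2)$ and $\V(U)\le C/(n\sigma_W^4)$. We decouple $S$ from $U$ by Cauchy--Schwarz, as is done there:
\begin{equation}\label{eq:decouple}
\E(S^2U)\le\E(S^2)\,\E U+\sqrt{\E(S^4)\,\V(U)}.
\end{equation}

By separability, $A_i+f(W_i)$ is the log-sum-exp of $d$ i.i.d.\ $\mathcal N(0,\tau^2+\sigma_F^2)$ variables that are independent of $f(W_i)$. Dividing characteristic functions shows that $f(W_i)\sim\mathcal N(0,\sigma_B^2-\tau^2)$. Thus the $A_i$ have a common law, that of a $\sigma$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincar\'e and concentration inequalities give
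\[
\E(\Var A_I)\le\V(A_1)\le\sigma^2,\qquad
\E\big((\Var A_I)^2\big)\le\E(A_1-\E A_1)^4\le C\sigma^4.
\]
Proposition~\ref{prop:weak} with $p=2$ and \eqref{eq:poincare} give $\E((\Var\phi_I)^2)\le\delta^4$. Hence $\|S\|_{L^2}\le\sigma+\delta$ and $\|S\|_{L^4}\le C(\sigma+\delta)$. Substitute these bounds into \eqref{eq:decouple}.
\end{proof}

\section{Finding the asymptotics for fixed variances}\label{sec:sharp}

To prove Theorem~\ref{thm:sharp}, we construct an approximate stationary measure, in the manner of a corrector expansion in homogenization. Lemma~\ref{lem:energy} then controls the error. In this section, constants may depend on the fixed variances, on $\varepsilon$, and on the implied constant in the hypothesis on $\Gamma$. All estimates are uniform over vertices and edges.

Put $X_{ij}=e^{\xi_{ij}-\sigma^2/2}=1+Y_{ij}$. Then $\E Y_{ij}=0$, and
\[
v:=\E Y_{ij}^2=e^{\sigma^2}-1,\qquad
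b:=\E(Y_{ij}-Y_{ji})^2=4e^{\sigma_B^2}\sinh(\sigma_F^2).
\]
Let $\E_e$ average over the variables of the edge $e$, and put $\Delta_ef=f-\E_ef$. We need three standard facts about polynomial chaos.

\begin{lemma}\label{lem:chaos}
Let $f$ and $(f_e)_{e\in E}$ be polynomials of degree at most $k$ in the $Y_{ij}$, with values in a Euclidean space.
\begin{enumerate}
\item[(a)] $\sum_e\E|\Delta_ef|^2\le k\,\E|f|^2$.
\item[(b)] If $\E_ef_e=0$ for every $e$, then $\E|\sum_ef_e|^2\le k\sum_e\E|f_e|^2$.
\item[(c)] If $f$ is real valued and $2\le p<\infty$, then $\|f\|_{L^p}\le C_{k,p}\|f\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an orthonormal basis $1,\chi_1^e,\dots,\chi_r^e$ for the polynomials of degree at most $k$ in the two variables of $e$, using the same basis on every edge. Expand $f$ in products of at most $k$ factors $\chi_l^e$ on distinct edges. These products are orthonormal, and $\Delta_e$ retains exactly those that involve $e$. This proves (a).

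For (b), put $f=\sum_ef_e$. Then $\E|f|^2=\sum_e\E\langle f_e,\Delta_ef\rangle$, and we apply Cauchy--Schwarz and (a).

For (c), order the edges and group the products by their last edge. This writes $f-\E f$ as a martingale sum $\sum_e\sum_l\chi_l^ef_{e,l}$, where $f_{e,l}$ involves only earlier edges and products with fewer factors. The inequalities of Burkholder and Minkowski, followed by induction on the number of factors, give
\[
\|f-\E f\|_{L^p}^2\le C_{k,p}\sum_{e,l}\|f_{e,l}\|_{L^p}^2
\le C'_{k,p}\sum_{e,l}\|f_{e,l}\|_{L^2}^2=C'_{k,p}\V(f).\qedhere
\]
\end{proof}

\subsection{An approximate stationary measure}

For $m\in\R^n$ and $e=(i,j)$, define
\[
\Theta(m)_e=m_iY_{ij}-m_jY_{ji},\qquad
J(m)_e=m_iX_{ij}-m_jX_{ji}=-(\nabla m)_e+\Theta(m)_e.
\]
Let $u=\Gamma\nabla^\top\Theta(\mathbf1)$ and $w=\Gamma\nabla^\top\Theta(u)$. Since $\nabla u=\Pi\Theta(\mathbf1)$ and $\nabla w=\Pi\Theta(u)$,
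\begin{equation}\label{eq:residual}
\Pi J(\mathbf1+u+w)=\Pi\Theta(w).
\end{equation}

\begin{lemma}\label{lem:corrector}
We have $\E u_k^2=b\Gamma_{kk}$, $\E w_k^2=O(d^{-2})$, and $\E\|\Pi\Theta(w)\|_2^2=O(d^{-3})$.
\end{lemma}

\begin{proof}
For $e=(i,j)$, put $\alpha_{ke}=(\Gamma\nabla^\top)_{ke}=\Gamma_{kj}-\Gamma_{ki}$. Then $\sum_e\alpha_{ke}^2=\Gamma_{kk}$. Also $\alpha_{ke}=O(1/d)$, because $\Gamma$ is positive semidefinite. The first claim follows from $u_k=\sum_e\alpha_{ke}(Y_{ij}-Y_{ji})$.

For random $m$, split $\Theta(m)_e$ into $\Theta'(m)_e=\Theta(\E_em)_e$ and $\Theta''(m)_e=\Theta(\Delta_em)_e$. As $\E_em$ is independent of the variables of $e$,
\begin{equation}\label{eq:prime}
\E_e\Theta'(m)_e=0,\qquad\E\,\Theta'(m)_e^2\le4v\max_k\E m_k^2.
\end{equation}
By Lemma~\ref{lem:chaos}(b), $\sum_e\alpha_{ke}\Theta'(u)_e$ has second moment $O(d^{-2})$. Next, the variables
\[
\Theta''(u)_e=(Y_{ij}-Y_{ji})(\alpha_{ie}Y_{ij}-\alpha_{je}Y_{ji})
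\]
are independent, with variances $O(d^{-2})$ and means $\frac b2(\alpha_{ie}+\alpha_{je})=\frac b2(\Gamma_{jj}-\Gamma_{ii})$. These means form a gradient, and $\Gamma L$ is the centering operator. Hence $\sum_e\alpha_{ke}\Theta''(u)_e$ has variance $O(d^{-3})$ and mean $\frac b2(\Gamma_{kk}-\kappa/d)=O(1/d)$. The two sums add up to $w_k$, which proves the second claim.

By \eqref{eq:prime} and Lemma~\ref{lem:chaos}(b),
\[
\E|\Pi\Theta'(w)|^2\le3\sum_e\Pi_{ee}\,\E\,\Theta'(w)_e^2=O(nd^{-2}).
\]
By Cauchy--Schwarz and parts (c) and (a) of the same lemma,
\[
\E|\Theta''(w)|^2\le C\sum_i\sum_{e\ni i}\|\Delta_ew_i\|_{L^4}^2\le C\sum_i\E w_i^2=O(nd^{-2}).
\]
Since $\Pi$ is a contraction, dividing by $|E|=nd/2$ proves the third claim.
\end{proof}

\begin{proposition}\label{prop:linear}
Under the hypotheses of Theorem~\ref{thm:sharp}, $\E\Var(\phi_I-u_I)=o(1/d)$.
\end{proposition}

\begin{proof}
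Put $z=u+w$ and $m_i=\max(1+z_i,1/2)$. Lemmas~\ref{lem:chaos}(c) and~\ref{lem:corrector} give $\|z_i\|_{L^{12}}=O(d^{-1/2})$. Since $|m_i-1-z_i|\le4|z_i|^3$, Cauchy--Schwarz gives $\E\|J(m-\mathbf1-z)\|_2^2=O(d^{-3})$. With \eqref{eq:residual} and Lemma~\ref{lem:corrector}, we obtain $\E\|\Pi J(m)\|_2^2=O(d^{-3})$.

Apply Lemma~\ref{lem:energy} to the rates $m_iX_{ij}$. Their log stationary measure is $\eta=\phi-\log m$, and they have $\theta=J(m)$ and $\omega_e\ge\frac12\min(X_{ij},X_{ji})$. For each fixed $p$, H\"older's inequality yields
\[
\E\|\nabla\eta\|_2^2\le144\big(\E\|1/\omega\|_p^p\big)^{2/(p+2)}\big(\E\|\Pi J(m)\|_2^2\big)^{p/(p+2)}
=O(d^{-3+6/(p+2)}).
\]
Choose $p$ so that $6/(p+2)<\varepsilon$. Then $\E(\Var\eta_I)=o(1/d)$ by \eqref{eq:poincare}. Finally, $|\log m_i-u_i|\le|w_i|+Cz_i^2$, which has second moment $O(d^{-2})$.
\end{proof}

\subsection{The expected correlation}

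\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $y_i=d^{-1}\sum_{j\sim i}Y_{ij}$, so that $A_i=\log(1+y_i)+\text{const}$. We have $|\log(1+y_i)-y_i|\le y_i^2/(1+y_i)$. Moreover, $\E y_i^8=O(d^{-4})$, and $\E(1+y_i)^{-4}\le\E X_{ij}^{-4}$ by convexity. Thus $\E\Var(A_I-y_I)=O(d^{-2})$, and Proposition~\ref{prop:linear} gives
\begin{equation}\label{eq:hlinear}
\E\Var(h_I-u_I-y_I)=o(1/d).
\end{equation}
Now $\E u_i^2=b\Gamma_{ii}$, $\E y_i^2=v/d$, and
\[
\E(u_iy_i)=\frac b{2d}\sum_{j\sim i}(\Gamma_{ij}-\Gamma_{ii})
=-\frac b{2d}(L\Gamma)_{ii}=-\frac b{2d}\Big(1-\frac1n\Big).
\]
The average of the $u_i$ is zero, and the average of the $y_i$ has second moment $O(1/(nd))$. Therefore
\begin{equation}\label{eq:hvar}
d\,\E(\Var h_I)=v+b(\kappa-1)+o(1).
\end{equation}
Proposition~\ref{prop:reduction} now gives the required upper bound on $1-\E(\rho)$.

For the lower bound, let $s_1^2=\Var(W_I-\phi_I)$ and $s_2^2=\Var(W_I+A_I)$. Since $\Var\phi_I$ and $\Var A_I$ have means $O(1/d)$, both $s_1$ and $s_2$ tend to $\sigma_W$ in probability. Furthermore,
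\[
s_2^2-s_1^2=2\Cov(W_I,h_I)+\Var A_I-\Var\phi_I
\]
is $O(1/d)$ in $L^1$, because the covariance has second moment $\sigma_W^2\E(\Var h_I)/n$ and $n>d$. By \eqref{eq:cosine}, $2s_1s_2(1-\rho)=\Var h_I-(s_2-s_1)^2$. Hence
\[
R:=d\Var h_I-2d\sigma_W^2(1-\rho)\to0\quad\text{in probability}.
\]
Lemma~\ref{lem:chaos}(c) shows that $d\Var(u_I+y_I)$ is bounded in $L^2$. By \eqref{eq:hlinear}, $d\Var h_I$ is then uniformly integrable. It dominates $R_+$, so $\E R_+\to0$. Together with \eqref{eq:hvar}, this proves the lower bound.
\end{proof}

\section{Showing that the two factors are optimal}\label{sec:optimal}

By Proposition~\ref{prop:reduction}, $K(G)\ge\E(\Var h_I)/(2\sigma^2)$ for every choice of $\sigma_B$ and $\sigma_F$.

\begin{proof}[Proof of Proposition~\ref{prop:optimal}(a)]
Take $\sigma_F=0$, so that $\phi$ is constant. Then $A_i/\sigma_B$ is within $(\log d)/\sigma_B$ of $M_i=\max_{j\sim i}(-B_{ij}/\sigma_B)$. Letting $\sigma_B\to\infty$ gives $K(G)\ge\frac12\E(\Var M_I)$. In the orthogonal Hoeffding decomposition over the edges, a nonempty set of edges contributes to at most two of the $M_i$. Thus $\V(\sum_iM_i)\le2n\V(M_1)$, and
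\[
\E(\Var M_I)=\V(M_1)-\V\Big(\frac1n\sum_iM_i\Big)\ge\frac12\V(M_1).
\]
The maximum of $d$ independent standard Gaussians, suitably centered and multiplied by $\sqrt{2\log d}$, converges in law to a Gumbel variable. Its variance is also positive for each $d$. Hence $\V(M_1)\ge c/\log d$.
\end{proof}

For part (b), we find a small graph across which unbiased disorder changes the mean of $\phi$, and we place many copies of it in series.

\begin{proof}[Proof of Proposition~\ref{prop:optimal}(b)]
Take $\sigma_B=\sigma_F$, so that the $\xi_{ij}$ are i.i.d.\ over ordered pairs of neighbors. By the Markov chain tree theorem, $e^{\phi_r}$ is proportional to $Z_r=\sum_te^{t\cdot\xi}$. Here $t$ ranges over the indicator vectors of the spanning trees directed toward $r$.

Let $H$ be the complete graph on $\{1,2,3,4\}$ with the edge $\{3,4\}$ removed. For a root $r$ of $H$, let $t,t'$ be independent uniform choices among its eight directed trees, and put $\mu=\E t$. The function $\log(Z_r/8)$ is the cumulant generating function of $t$, and its derivatives of each positive order are bounded. Since $|t|^2=3$, its Laplacian at zero is $3-|\mu|^2$. Its iterated Laplacian at zero is
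\[
k_r=\V(|t-\mu|^2)-2\,\E\big(((t-\mu)\cdot(t'-\mu))^2\big)
=8\,\E(t\cdot\mu)^2-2\,\E(t\cdot t')^2-6|\mu|^4.
\]
Taylor expansion therefore gives
\[
\E\log Z_r=\log8+\frac{\sigma^2}2(3-|\mu|^2)+\frac{\sigma^4}8k_r+O(\sigma^6).
\]
The following table lists each tree by the parents of the three nonroot vertices, with those vertices taken in increasing order.
\[
\begin{array}{c|cccccccc}
\text{root }1&111&112&121&122&311&312&411&421\\
8\,t\cdot\mu&14&12&12&10&12&10&12&10\\ \hline
\text{root }3&331&332&311&312&231&232&341&432\\
8\,t\cdot\mu&14&14&11&11&11&11&10&10
\end{array}
\]
The product $t\cdot t'$ counts the positions in which two strings agree. For both roots, $|\mu|^2=92/64$ and $\E(t\cdot t')^2=184/64$. On the other hand, $\E(t\cdot\mu)^2$ is $1072/512$ for root $1$ and $1076/512$ for root $3$. Consequently,
\[
\E\log(Z_3/Z_1)=\sigma^4/128+O(\sigma^6).
\]
Fix $\sigma$ small enough that this is positive.

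Join $k$ copies of $H$ by identifying vertex $3$ of each copy with vertex $1$ of the next. All degrees are at most $5$. The graph obtained from $K_7$ by deleting the edges $\{1,2\},\{1,3\},\{4,5\},\{6,7\}$ has one vertex of degree $4$ and six of degree $5$. Attach copies of it, by bridges from their vertices of degree $4$, until all degrees equal $5$. The resulting graph $G$ has $n\le Ck$ vertices.

Each copy of $H$ is a block of $G$. In the tree theorem, the factors from outside a block cancel in the ratio of two roots inside it. Hence, normalizing $\phi$ to vanish at one vertex, $\E\phi$ increases by the same positive constant from each junction to the next. The $A_i$ have equal means, so convexity gives
\[
\E(\Var h_I)\ge\Var\big((\E h)_I\big)\ge ck^3/n\ge cn^2.
\]
Thus $K(G)\ge cn^2$, and Theorem~\ref{thm:main} shows that $\gamma\to0$ as $k\to\infty$. The smallest positive Laplacian eigenvalue of a connected graph is at least $n^{-2}$, so $K(G)\ge c/\gamma$.
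\end{proof}

\begin{thebibliography}{CdHR25}

\bibitem[Alo90]{Alo90} N.~Alon. The number of spanning trees in regular graphs. \emph{Random Structures Algorithms}, 1(2):175--181, 1990.

\bibitem[BCC14]{BCC14} C.~Bordenave, P.~Caputo, and D.~Chafa\"i. Spectrum of Markov generators on sparse random graphs. \emph{Comm. Pure Appl. Math.}, 67(4):621--669, 2014.

\bibitem[BCS19]{BCS19} C.~Bordenave, P.~Caputo, and J.~Salez. Cutoff at the ``entropic time'' for sparse Markov chains. \emph{Probab. Theory Related Fields}, 173:261--292, 2019.

\bibitem[Cal26]{Cal26} J.~Calvert. Boltzmann-like occupation of nonequilibrium steady states on dense disordered networks. arXiv:2606.14542, 2026.

\bibitem[CBV+21]{CBV21} P.~Chvykov et al. Low rattling: A predictive principle for self-organization in active collectives. \emph{Science}, 371:90--95, 2021.

\bibitem[CdHR25]{CdHR25} J.~Calvert, F.~den Hollander, and D.~Randall. On the principal eigenvectors of random Markov matrices. arXiv:2505.01608, 2025.

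\bibitem[CF12]{CF12} C.~Cooper and A.~Frieze. Stationary distribution and cover time of random walks on random digraphs. \emph{J. Combin. Theory Ser. B}, 102:329--362, 2012.

\bibitem[Cha14]{Cha14} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[CR24]{CR24} J.~Calvert and D.~Randall. A local--global principle for nonequilibrium steady states. \emph{Proc. Natl. Acad. Sci. USA}, 121(42):e2411731121, 2024.

\bibitem[CR25]{CR25} J.~Calvert and D.~Randall. Local--global correlations of dynamics on disordered energy landscapes. arXiv:2508.04501, 2025.

\bibitem[Fin92]{Fin92} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20(4):1893--1901, 1992.

\bibitem[Mos61]{Mos61} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 14:577--591, 1961.

\bibitem[OGH20]{OGH20} J.~A.~Owen, T.~R.~Gingrich, and J.~M.~Horowitz. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. \emph{Phys. Rev. X}, 10:011066, 2020.

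\bibitem[Tal94]{Tal94} M.~Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.}, 22(3):1576--1587, 1994.

\end{thebibliography}
\end{document}
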